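\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Abar}{\bar A}
\newcommand{\Ahat}{\hat A}
\newcommand{\Ghat}{\hat G}
\newcommand{\Pbar}{\bar P}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\Id}{\mathbb I}
\newcommand{\Scal}{\mathcal S}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{\bf Gradient Dynamics in Linear Quadratic Network Games\\ with Correlated Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
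We study repeated linear quadratic network games in which a random subset of the agents is present in each round. Existing guarantees for gradient play assume that agents show up independently. We ask on which networks learning succeeds however their presence is correlated. A sufficient condition is that a weighted monotonicity index $\gamma$ of the network be below one, and we determine how far this is from being necessary. In a large population with $m$ categories of agents, each present with probability at least $p\le 1/2$, correlation can create two attracting equilibria once $\gamma$ is of order $1+p\ln m$. This order is optimal. With a prescribed common participation probability, the optimal order is $\ln m$. With no restriction on participation, $\gamma\ge 8$ is enough on every sufficiently large network. Under independent participation there is no such threshold.
\end{abstract}

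\section{INTRODUCTION}

Sellers on an online platform, drivers on a ride-hailing service and devices on a shared channel all interact repeatedly, and only some of them are active on a given day. Each one adjusts its decisions using what it observes while it is active.

Al Taha, Rokade and Parise \cite{ARP23} modeled this situation as a repeated linear quadratic (LQ) network game in which each agent tosses its own coin to decide whether to take part. They proved, under a norm condition, that projected gradient play converges to the equilibrium of the game over the expected network. In practice, presence depends on calendars, weather and shared suppliers, so it is correlated. Each agent then sees a biased sample of the population, namely the agents who tend to be there on the same days.

This paper keeps the game and the learning rule of \cite{ARP23} and drops independence. We ask: \emph{on which networks does gradient play succeed no matter how participation is correlated?}

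\subsection{Main contributions}

We measure a network by an index $\gamma$, proportional to the strength of network effects, such that $\gamma<1$ exactly when the game is strongly monotone for some weighting of the agents. A standard argument shows that $\gamma<1$ gives convergence under every participation law (Proposition~\ref{prop:suff}). Our main results concern the converse.

\begin{enumerate}
\item Consider a large population with $m$ categories and participation probabilities at least $p\le1/2$. If $\gamma\ge C(1+p\ln m)$, some participation law makes learning bistable. If all participation probabilities must equal a given $\bar p\in(0,1)$, an index of order $\ln m$ suffices (Theorem~\ref{thm:block}).
\item Both orders are optimal. On the networks that show this, independent participation gives a unique equilibrium however large $\gamma$ is (Theorem~\ref{thm:sharp}).
\item On every sufficiently large network, with no structural assumption, $\gamma\ge8$ implies that some participation law makes learning bistable (Theorem~\ref{thm:general}).
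\end{enumerate}

We also obtain an exact description of the block networks that tolerate every correlation at every strength of strategic substitutes (Corollary~\ref{cor:exact}).

\subsection{Related works}

\emph{Learning with dynamic populations} was extended from LQ games \cite{ARP23} to smooth monotone games in \cite{ARP24}. Both papers use independence to identify the mean update with the gradient of the expected cost. The observation that one's own presence is informative about the population is familiar from games with population uncertainty \cite{Myerson}.

For \emph{static and Bayesian games}, weighted monotonicity is a classical sufficient condition for uniqueness \cite{Rosen,Ui}, and spectral conditions for networks are given in \cite{BKD,PO}. The closest converse is due to Miyashita and Ui \cite{MU}. They show that a numerical range condition gives uniqueness under all information structures, and that it is necessary for undirected interactions. Our converses cover directed networks, and our agents receive no signal other than their own presence.

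In \emph{matrix theory}, weighted monotonicity is called diagonal stability \cite{BBP}. Kraaijevanger \cite{Kra} proved that a matrix is diagonally stable if and only if its Hadamard product with every positive semidefinite matrix with nonzero diagonal is a P-matrix. Participation laws supply only the second moment matrices of $0/1$ vectors. Theorem~\ref{thm:general} says that, on large networks, this smaller family already detects diagonal stability within a factor of $8$.

Finally, we use ideas from \emph{Grothendieck-type inequalities}. Replacing unit vectors by bounded scalars in a single quadratic form in $m$ variables loses a factor $O(\ln m)$ \cite{NRT,CW}, and this order is tight \cite{AMMN}; see also \cite{KS}. Our problem requires one inequality for each agent, and the logarithm can be removed when rare participants are allowed. We use Krivine's rounding \cite{Krivine,AN} to make two families of truncation errors orthogonal, in the spirit of Blei's representations of the inner product \cite{Blei}. The geometric obstruction behind Theorem~\ref{thm:sharp} is the one found in \cite{AMMN,KS}. The additional step is to build a directed network that forces this geometry on every unstable mode.

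\subsection{Paper organization}

Section~\ref{sec:recap} recalls the model, and Section~\ref{sec:corr} introduces correlated participation. Sections~\ref{sec:block} and~\ref{sec:general} state the results for block networks and for arbitrary networks. Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\subsection{Notation}

We write $[v]_i$ or $v_i$ for a component of a vector, $\Id$ for the identity, $\mathbf 1$ for the all-ones vector, $\Pi_{\mathcal X}$ for Euclidean projection onto $\mathcal X$, and $t_+=\max\{t,0\}$. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius norm is $\|\cdot\|_F$. Norms of scalar random variables are written $\|\cdot\|_{L^2}$ and $\|\cdot\|_{L^\infty}$.

\section{RECAP ON GAMES WITH INDEPENDENT PARTICIPATION}\label{sec:recap}

\subsection{One shot game}

There are $N$ agents and a network $\tilde A\in[0,1]^{N\times N}$ with zero diagonal. Agent $i$ chooses $s_i\in\Scal_i\subset\R^n$ and pays
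\[
J_i(s,\tilde A)=\frac12 s_i^\top Q_is_i-s_i^\top\Big(\theta_i+\frac{\alpha}{N}\sum_{j=1}^N\tilde A_{ij}s_j\Big).
\]
Let $\Scal=\prod_i\Scal_i$ and $F_i(s,\tilde A)=\nabla_{s_i}J_i(s,\tilde A)$.

\begin{assumption}[Game data]\label{a:game}
Each $\Scal_i$ is nonempty, convex and compact, and $Q_i=Q_i^\top\succeq\Id$.
\end{assumption}

The bound $Q_i\succeq\Id$ is a normalization of the costs. A profile $\bar s\in\Scal$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:VI}
(s_i-\bar s_i)^\top F_i(\bar s,\tilde A)\ge0\qquad\text{for all $i$ and all }s_i\in\Scal_i,
\end{equation}
and an equilibrium always exists \cite{Rosen}. We call the game \emph{scalar} if $n=1$ and $Q_i=1$ for all $i$.

\subsection{Learning dynamics in repeated games}

In round $k$, a network $A^k$ with mean $\Abar$ is drawn, together with an independent diagonal $0/1$ matrix $P^k$ with mean $\Pbar$. Agent $i$ is present when $P^k_{ii}=1$. The pairs $(A^k,P^k)$ are i.i.d.\ over rounds. The agents follow
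\begin{equation}\label{eq:dyn}
s_i^{k+1}=\Pi_{\Scal_i}\Big[s_i^k-\tau^k\frac{P^k_{ii}}{\Pbar_{ii}}F_i(s^k,A^kP^k)\Big].
\end{equation}

\begin{assumption}[Step size]\label{a:step}
$\tau^k>0$, $\sum_k\tau^k=\infty$ and $\sum_k(\tau^k)^2<\infty$.
\end{assumption}

If the entries $P^k_{ii}$ are independent and $\frac{|\alpha|}{N}\|\Abar\Pbar\|_2<1$, then \eqref{eq:dyn} converges almost surely to the equilibrium of the game over $\Abar\Pbar$ \cite[Proposition~2]{ARP23}.

\section{GAMES WITH CORRELATED PARTICIPATION}\label{sec:corr}

A \emph{participation law} is any distribution of $(P_{11},\dots,P_{NN})$ on $\{0,1\}^N$ with all $\Pbar_{ii}>0$. Rounds remain independent. Define the \emph{perceived network} by
\[
\Ahat_{ij}:=\Abar_{ij}\,\P(P_{jj}=1\mid P_{ii}=1),\qquad \Ghat:=\frac{\alpha}{N}\Ahat .
\]
Given $s^k$, the mean of the gradient term in \eqref{eq:dyn} is $F_i(s^k,\Ahat)$. The relevant game is therefore the one over $\Ahat$, although the expected network is still $\Abar\Pbar$.

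\subsection{Motivating example}

\begin{example}[Sellers with opening days]
The pricing game of \cite[Example~1]{ARP23} is, after rescaling, a scalar game with $\alpha\le0$. Suppose that every seller is open on half of the days. If they open independently, then $\Ahat=\Abar/2$. If they all open together, then $\Ahat=\Abar$. If they form two shifts that never overlap, then $\Ahat$ keeps the links within each shift and deletes the others. The expected network is $\Abar/2$ in all three cases.
\end{example}

\subsection{Learning dynamics}

\begin{definition}[Monotonicity index]
For a real square matrix $G$, let
\[
\gamma(G):=\inf\big\{t\in\R:\ \text{for some diagonal }D\succ0,\ \ y^\top DGy\le t\,y^\top Dy\ \text{ for all }y\big\}.
\]
\end{definition}

The index is positively homogeneous, is at most $\|G\|_2$, and can be computed by bisection on a linear matrix inequality.

\begin{proposition}\label{prop:suff}
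Let Assumptions~\ref{a:game} and~\ref{a:step} hold and let $\gamma(\frac\alpha N\Abar)<1$. Under every participation law, the game over $\Ahat$ has a unique Nash equilibrium, and \eqref{eq:dyn} converges to it almost surely from every $s^0\in\Scal$.
\end{proposition}

To describe what happens beyond this condition we use two notions.

\begin{definition}
Fix $\Abar$ and $\alpha$. A participation law is \emph{regular} if every eigenvalue of every principal submatrix of $\Ghat$ has real part less than $1$. It is \emph{bistable} if there is a nonzero $v\in\R^N$ such that
\begin{equation}\label{eq:bistable}
\sgn(v_i)\,[\Ghat v]_i>|v_i|\qquad\text{whenever }v_i\ne0 .
\end{equation}
\end{definition}

Regularity means that the mean dynamics of a scalar game are linearly stable, whichever agents are held at their constraints. The next result explains the second name and shows that the two properties exclude each other.

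\begin{proposition}\label{prop:meaning}
(i) Under a regular law, every scalar game over $\Ahat$ satisfying Assumption~\ref{a:game} has a unique Nash equilibrium.

(ii) Under a bistable law, the scalar game over $\Ahat$ with $\theta=0$ and $\Scal_i=[-|v_i|,|v_i|]$ has the equilibria $v$, $0$ and $-v$. For any $\delta>0$, if Assumption~\ref{a:step} holds and $\sum_k(\tau^k)^2$ is small enough, then \eqref{eq:dyn} started at $v$ converges to $v$ with probability at least $1-\delta$. The same holds for $-v$.
\end{proposition}

\begin{remark}
If $\Abar$ is symmetric, or if $\alpha>0$, then $\gamma(\frac\alpha N\Abar)$ is a real eigenvalue of $\frac\alpha N\Abar$. In these cases full participation is already bistable when $\gamma>1$. The question is therefore about directed networks with strategic substitutes, where $\gamma$ can be much larger than the real part of every eigenvalue.
\end{remark}

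\section{GAMES OVER BLOCK NETWORKS}\label{sec:block}

As in the experiments of \cite{ARP23}, suppose that the agents fall into categories. There are $m\ge2$ categories of size $N/m$ and a matrix $W\in[0,1]^{m\times m}$, with $\Abar_{ij}=W_{ab}$ for distinct agents $i,j$ in categories $a,b$. In this section $N$ is a multiple of $m$ and
\[
G:=\frac{\alpha}{m}W .
\]
If $\gamma(G)<1$, then Proposition~\ref{prop:suff} applies for all large $N$; see \eqref{eq:lift}. Our first theorem goes in the other direction.

\begin{theorem}\label{thm:block}
There is an absolute constant $C$ such that the following hold for all $m$, $W$ and $\alpha$.

(i) Let $p\in[0,1/2]$. If $\gamma(G)\ge C(1+p\ln m)$, then for all large $N$ there is a bistable law with $\Pbar_{ii}\ge p$ for every $i$.

(ii) Let $\bar p\in(0,1)$. If $\gamma(G)\ge \dfrac{C\ln m}{\bar p(1-\bar p)^2}$, then for all large $N$ there is a bistable law with $\Pbar=\bar p\,\Id$.
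\end{theorem}

A large index is certified by a Gaussian fluctuation of the category averages that the network amplifies. The proof imitates this fluctuation through attendance alone. Frequent participants with moderate strategies produce its bulk, and occasional participants with large strategies produce its tails. A fixed point argument divides the amplification among these groups so that each one is pushed outward. A floor on participation dilutes what the occasional participants observe, which gives the term $p\ln m$.

The next theorem shows that no other construction avoids this term.

\begin{theorem}\label{thm:sharp}
For every sufficiently large $m$ there is $W\in[0,1]^{m\times m}$ with $\gamma(-W)>0$ such that, for all $\alpha<0$ and $N\ge2|\alpha|$:

(i) if $p\in(0,1]$ and $\gamma(G)<p\ln m/160$, then every law with $\min_i\Pbar_{ii}\ge p$ is regular;

(ii) every law with independent participation is regular.
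\end{theorem}

Part (ii) includes full participation. On these networks, every scalar game among a fixed subset of the agents therefore has a unique equilibrium. The same is true when the agents attend independently with probability $0.9$. Yet for large $|\alpha|$ and $N$, Theorem~\ref{thm:block}(ii) gives a bistable law under which every agent still attends with probability $0.9$.

Let $K(m,p)$ be the infimum of the numbers $K>0$ that can replace $C(1+p\ln m)$ in Theorem~\ref{thm:block}(i).

\begin{corollary}\label{cor:order}
Uniformly over $m\ge2$ and $p\in[0,1/2]$,
\[
K(m,p)=\Theta(1+p\ln m).
\]
For fixed $\bar p$, the best threshold in Theorem~\ref{thm:block}(ii) is $\Theta(\ln m)$.
\end{corollary}

When the strength of the network effects is unrestricted, the constants disappear.

\begin{corollary}\label{cor:exact}
Fix $W$ and $\bar p\in(0,1)$. The following are equivalent.

(a) $\gamma(-W)\le0$.

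(b) For every $\alpha<0$ and all large $N$, the conclusion of Proposition~\ref{prop:suff} holds for every law with $\Pbar=\bar p\,\Id$ and all data satisfying Assumptions~\ref{a:game} and~\ref{a:step}.
\end{corollary}

\section{GAMES OVER ARBITRARY LARGE NETWORKS}\label{sec:general}

For $p=0$, the threshold in Theorem~\ref{thm:block} does not depend on the number of categories. This allows us to remove the block structure.

\begin{theorem}\label{thm:general}
Let $\Abar\in[0,1]^{N\times N}$ have zero diagonal and let $N\ge e^{100|\alpha|}$. If $\gamma(\frac\alpha N\Abar)\ge8$, then there is a bistable participation law.
\end{theorem}

For large populations, one index thus answers our question within a factor of $8$. Learning succeeds under every participation law if $\gamma<1$, and it can fail if $\gamma\ge8$.

\begin{remark}
We have not optimized the bound on $N$, but some bound in terms of $\alpha$ is needed. On the directed $3$-cycle with $\alpha<0$ the index is $|\alpha|/6$. No law is bistable there, because \eqref{eq:bistable} would force the signs of $v$ to alternate around an odd cycle.
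\end{remark}

\section{CONCLUSIONS}\label{sec:concl}

When participation may be correlated, weighted monotonicity is necessary for reliable learning in large populations up to a constant factor. If every agent attends with probability at least $p$, the factor needed to force bistability has order $1+p\ln m$. Three questions remain open. We do not know the best constant in Theorem~\ref{thm:general}, or whether a population polynomial in $|\alpha|$ suffices there. Also, Theorem~\ref{thm:sharp} gives uniqueness and linear stability, and we have not shown that the projected dynamics converge globally on those networks.

\section{APPENDIX}

\subsection{Proof of Proposition~\ref{prop:suff}}

We use the following case of the Robbins--Siegmund theorem \cite{RS}. Suppose $V_k,U_k\ge0$ are adapted to $(\mathcal F_k)$ and $\E[V_{k+1}\mid\mathcal F_k]\le V_k-U_k+c_k$ for summable constants $c_k\ge0$. Then almost surely $V_k$ converges and $\sum_kU_k<\infty$.

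Choose $t\in(0,1)$ and $D=\mathrm{diag}(d_i)\succ0$ admissible in the definition of $\gamma(\frac\alpha N\Abar)$. Let $\bar s$ be any equilibrium over $\Ahat$, let $s\in\Scal$, and put $u=s-\bar s$. Apply the defining inequality to each of the $n$ coordinates of $(P_{ii}u_i)_i$ and take expectations:
\[
\sum_{i,j}d_i\Pbar_{ii}\Ghat_{ij}u_i^\top u_j\le t\,V(s),\qquad V(s):=\sum_id_i\Pbar_{ii}\|u_i\|_2^2 .
\]
Together with $Q_i\succeq\Id$ and \eqref{eq:VI}, this gives $\sum_id_i\Pbar_{ii}u_i^\top F_i(s,\Ahat)\ge(1-t)V(s)$. Each $\Pi_{\Scal_i}$ is nonexpansive and the gradient terms are bounded. Hence, for a constant $M$,
\[
\E[V(s^{k+1})\mid\mathcal F_k]\le V(s^k)-2(1-t)\tau^kV(s^k)+M(\tau^k)^2 ,
\]
where $\mathcal F_k$ is the history before round $k$. So $V(s^k)$ converges and $\sum_k\tau^kV(s^k)<\infty$, which forces $s^k\to\bar s$ almost surely. Since $\bar s$ was an arbitrary equilibrium, it is unique. \qed

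\subsection{Proof of Proposition~\ref{prop:meaning}}

(i) Regularity makes all principal minors of $\Id-\Ghat$ positive. By \cite{FP}, every $u\ne0$ then has an index $i$ with $u_i[(\Id-\Ghat)u]_i>0$. By \eqref{eq:VI}, the difference $u$ of two equilibria has no such index, so $u=0$.

(ii) Here $F(s,\Ahat)=s-\Ghat s$, and $s_i-v_i=-\sgn(v_i)|s_i-v_i|$ on $\Scal$. By \eqref{eq:bistable}, $v$ satisfies \eqref{eq:VI}, and so do $-v$ and $0$. By continuity there are $c,\rho>0$ with
\[
(s-v)^\top F(s,\Ahat)\ge c\|s-v\|_2\qquad\text{for }s\in\Scal,\ \|s-v\|_2\le\rho .
\]
Let $M$ bound the squared norm of the gradient term, and let $V_k=\|s^k-v\|_2^2+M\sum_{j\ge k}(\tau^j)^2$. Until $s^k$ leaves this ball,
\[
\E[V_{k+1}\mid\mathcal F_k]\le V_k-2c\tau^k\|s^k-v\|_2 .
\]
The stopped process is a nonnegative supermartingale. So the probability of ever leaving is at most $V_0/\rho^2=M\sum_k(\tau^k)^2/\rho^2$. On the complementary event, almost surely $\|s^k-v\|_2$ converges and $\sum_k\tau^k\|s^k-v\|_2<\infty$, so $s^k\to v$. The case of $-v$ is symmetric. \qed

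\subsection{Auxiliary results for Theorems~\ref{thm:block} and~\ref{thm:general}}

We use Krivine's rounding \cite{Krivine,AN}. For finitely many unit vectors $u_i$ in a real Hilbert space, there are $\pm1$-valued random variables $\xi_i,\zeta_j$ with $\E[\xi_i\zeta_j]=c\langle u_i,u_j\rangle$ for all $i,j$, where $c=\frac2\pi\ln(1+\sqrt2)>\frac12$. Multiplying all $\zeta_j$ by one independent biased sign, we may take $c=\frac12$.

For $m\ge2$, set
\[
L=\lceil\sqrt{2\ln m}\rceil+2,\qquad B_0=4.01,\qquad B_1=\dots=B_L=1.01,\qquad B=\sum_{\ell=0}^LB_\ell .
\]
Set also $\beta_0=0.81$, $\beta_\ell=0.006\cdot9^{1-\ell}$ for $\ell\ge1$, and $\mu_\ell=\beta_\ell/B_\ell+10^{-4}/B^2$. Then $B^2=O(\ln m)$ and
\begin{equation}\label{eq:193}
\sum_{\ell=0}^LB_\ell\sqrt{\mu_\ell}\le\sqrt{4.01\cdot0.81}+\tfrac32\sqrt{1.01\cdot0.006}+0.01\le1.93 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $G\in\R^{m\times m}$ have $\gamma:=\gamma(G)>0$, and let $\nu_0,\dots,\nu_L>0$ sum to one. There are numbers $x_{a\ell}\ge0$, not all zero, and a random array $h=(h_{a\ell})$ with entries in $[-1,1]$, for $1\le a\le m$ and $0\le\ell\le L$, with the following properties. The arrays $h$ and $-h$ have the same law, $\E|h_{a\ell}|\le\mu_\ell$, and the vector $y_a=\sum_\ell B_\ell x_{a\ell}h_{a\ell}$ satisfies
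\begin{equation}\label{eq:round}
B_\ell\,\E\big[h_{a\ell}[Gy]_a\big]\ge\frac{\gamma\,\nu_\ell\,x_{a\ell}}{1.001}\qquad\text{whenever }x_{a\ell}>0 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian certificate.} This step is the duality of \cite{BBP}. For each diagonal $D\succ0$, the maximum of $\tr(D(G-\gamma\Id)X)$ over $X\succeq0$ with $\tr X=1$ is nonnegative, since otherwise some $t<\gamma$ would be admissible. By continuity the same holds for diagonal $D\succeq0$. The minimax theorem gives one such $X$ with $(GX)_{aa}\ge\gamma X_{aa}$ for all $a$.

Put $x_a=\sqrt{X_{aa}}$. When $x_a=0$, we set $x_{a\ell}=h_{a\ell}=0$ and discard the index $a$. Let $g$ be a centered Gaussian vector with $\E[g_ag_b]=X_{ab}/(x_ax_b)$. Each $g_a$ is standard, and
\begin{equation}\label{eq:cert}
\sum_bG_{ab}\,x_b\,\E[g_ag_b]\ge\gamma x_a .
\end{equation}

\emph{Step 2: two orthogonal versions of the tails.} Put $t_\ell=\ell+3$ and
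\[
\phi_\ell(t)=\sgn(t)\min\{(|t|-t_\ell)_+,1\}\quad(1\le\ell<L),\qquad \phi_L(t)=\sgn(t)(|t|-t_L)_+ .
\]
Then $t-\sum_{\ell\ge1}\phi_\ell(t)=\Pi_{[-4,4]}[t]$. Define
\[
c_\ell=\frac{\E[g_a\phi_\ell(g_a)]}{\E|g_a|},\qquad \psi_{a\ell}=\phi_\ell(g_a)-c_\ell\sgn(g_a),\qquad \rho_\ell=\|\psi_{a\ell}\|_{L^2}>0 .
\]
The variable $\psi_{a\ell}$ has mean zero and is orthogonal to $g_a$. It is then orthogonal to every $g_b$, because $\E[g_b\mid g_a]$ is a multiple of $g_a$.

Let $\varphi$ be the standard normal density. Integration by parts gives $\E[g_a\phi_\ell(g_a)]\le\P(|g_a|>t_\ell)\le2\varphi(t_\ell)/t_\ell$. The bound $\varphi(t+u)\le\varphi(t)e^{-tu}$ gives $\E[\phi_\ell(g_a)^2]\le4\varphi(t_\ell)/t_\ell^3$. Evaluating at $t_1=4$ and using $e^{-9/4}<1/9$, we obtain
\[
0\le c_\ell\le10^{-4}\cdot9^{1-\ell},\qquad \|\phi_\ell(g_a)\|_{L^2}\le0.0029\cdot9^{1-\ell},\qquad\rho_\ell\le0.003\cdot9^{1-\ell}.
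\]
Apply Krivine's rounding to the unit vectors $\psi_{a\ell}/\rho_\ell$ of $L^2$, taking $(\xi,\zeta)$ independent of $g$. Set
\[
e^+_{a\ell}=\psi_{a\ell}+\sqrt2\rho_\ell\,\xi_{a\ell},\qquad e^-_{a\ell}=\psi_{a\ell}-\sqrt2\rho_\ell\,\zeta_{a\ell}.
\]
For all indices,
\begin{equation}\label{eq:orth}
\E[e^+_{a\ell}\,g_b]=\E[e^-_{a\ell}\,g_b]=\E[e^+_{a\ell}\,e^-_{b\ell'}]=0 ,
\end{equation}
and
\begin{equation}\label{eq:small}
|e^\pm_{a\ell}-\phi_\ell(g_a)|\le c_\ell+\sqrt2\rho_\ell\le\beta_\ell,\qquad \E|e^\pm_{a\ell}|\le\sqrt3\rho_\ell\le\beta_\ell .
\end{equation}

\emph{Step 3: dividing the gain.} For an array $q=(q_{a\ell})_{\ell\ge1}$ with entries in $[0,1]$, define
\[
z_a=x_a\Big(g_a-\sum_{\ell\ge1}(1-q_{a\ell})e^+_{a\ell}\Big),\qquad T_{a\ell}(q)=\frac{\E\big[e^+_{a\ell}[Gz]_a\big]}{\gamma\nu_\ell x_a}.
\]
The map $T$ is affine. By Brouwer's theorem there is $q$ with $q_{a\ell}=\Pi_{[0,1]}[T_{a\ell}(q)]$ for all $a$ and all $\ell\ge1$. Fix this $q$, let $\chi_{a\ell}=1/\max\{1,T_{a\ell}\}$, and put
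\begin{align*}
f_{a\ell}&=\chi_{a\ell}e^+_{a\ell}+(1-\chi_{a\ell})e^-_{a\ell},&x_{a\ell}&=q_{a\ell}x_a\qquad(\ell\ge1),\\
f_{a0}&=g_a-\textstyle\sum_{\ell\ge1}f_{a\ell},&x_{a0}&=x_a .
\end{align*}
If $q_{a\ell}<1$, then $T_{a\ell}<1$ and $f_{a\ell}=e^+_{a\ell}$. Therefore $z_a=\sum_{\ell\ge0}x_{a\ell}f_{a\ell}$.

By \eqref{eq:orth}, $e^-_{a\ell}$ is orthogonal to every $z_b$. Hence, for $\ell\ge1$,
\[
\E\big[f_{a\ell}[Gz]_a\big]=\gamma\nu_\ell x_a\min\{T_{a\ell},1\}.
\]
This is always at most $\gamma\nu_\ell x_a$, and it equals $\gamma\nu_\ell x_{a\ell}$ when $x_{a\ell}>0$. By \eqref{eq:cert} and \eqref{eq:orth}, we also have $\E[g_a[Gz]_a]\ge\gamma x_a$. Subtracting the terms with $\ell\ge1$ leaves $\E[f_{a0}[Gz]_a]\ge\gamma\nu_0x_a$. Thus, for all $\ell\ge0$,
\begin{equation}\label{eq:ideal}
\E\big[f_{a\ell}[Gz]_a\big]\ge\gamma\nu_\ell x_{a\ell}\qquad\text{whenever }x_{a\ell}>0 .
\end{equation}

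\emph{Step 4: making the array bounded.} By \eqref{eq:small} and $\sum_{\ell\ge1}\beta_\ell<0.007$, we have $\E|f_{a\ell}|\le\beta_\ell$ for all $\ell\ge0$, and $|f_{a\ell}|\le B_\ell$ for $\ell<L$. Moreover, $|f_{aL}|>B_L$ requires $|g_a|>L+4$, and in that case $|f_{aL}|/B_L\le|g_a|$.

Let $R=\max\{1,\max_{a,\ell}|f_{a\ell}|/B_\ell\}$ and $Z=\E[R^2]$. Write $L+4=w+6$, so that $w\ge\sqrt{2\ln m}$ and $B\le1.01(w+6)$. Then
\[
Z-1\le m\,\E\big[g_a^2;\,|g_a|>w+6\big]\le m(w+6)e^{-(w+6)^2/2}\le(w+6)e^{-6w-18}\le10^{-4}/B^2 .
\]
Reweight the probability space by the density $R^2/Z$. Let $h$ be the array $f_{a\ell}/(B_\ell R)$ under the new measure, multiplied by one independent fair sign. The second moments of $(B_\ell h_{a\ell})$ are exactly those of $(f_{a\ell})$ divided by $Z$. So \eqref{eq:ideal} gives \eqref{eq:round}. Finally, with expectations on the right taken under the original measure,
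\[
\E|h_{a\ell}|=\frac{\E[R|f_{a\ell}|]}{B_\ell Z}\le\frac{\E|f_{a\ell}|}{B_\ell}+\E[R(R-1)]\le\frac{\beta_\ell}{B_\ell}+Z-1\le\mu_\ell .\qedhere
\]
\end{proof}

We next turn $h$ into attendance probabilities. A \emph{role} is a pair $\omega=(\ell,\sigma)\in\{0,\dots,L\}\times\{\pm1\}$. We treat two cases together:
\begin{align*}
\text{(I)}\quad&p\in[0,1/2],&\Lambda&=2.002\,(1.93+\sqrt{2p}\,B)^2/(1-p)^2;\\
\text{(II)}\quad&\bar p\in(0,1),&\Lambda&=1.001\,B^2/\big(\bar p(1-\bar p)^2\big).
\end{align*}

\begin{lemma}\label{lem:roles}
Let $G\in\R^{m\times m}$ have $\gamma(G)>0$. There are a probability vector $(w_\omega)$ on the roles, numbers $v_{a\omega}$ not all zero, and random variables $\pi_{a\omega}\in[0,1]$ with positive means, with the following properties. We have $\E\pi_{a\omega}\ge p$ in case (I) and $\E\pi_{a\omega}=\bar p$ in case (II). With $c(a\omega,b\omega')=\E[\pi_{a\omega}\pi_{b\omega'}]/\E\pi_{a\omega}\in[0,1]$,
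\begin{equation}\label{eq:roles}
\sgn(v_{a\omega})\sum_{b,\omega'}G_{ab}\,w_{\omega'}\,c(a\omega,b\omega')\,v_{b\omega'}\ge\frac{\gamma(G)}{\Lambda}|v_{a\omega}|\qquad\text{whenever }v_{a\omega}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
In the two cases, respectively, define
\begin{align*}
\pi(t)&=p+(1-p)t_+,&\kappa&=1-p,&\bar\pi_\ell&=p+\mu_\ell/2;\\
\pi(t)&=\bar p+\bar p(1-\bar p)t,&\kappa&=2\bar p(1-\bar p),&\bar\pi_\ell&=\bar p .
\end{align*}
Then $\pi$ maps $[-1,1]$ into $[0,1]$, and $\pi(t)-\pi(-t)=\kappa t$. Let $\Gamma=\sum_\ell B_\ell\sqrt{\bar\pi_\ell}$ and apply Lemma~\ref{lem:round} with $\nu_\ell=B_\ell\sqrt{\bar\pi_\ell}/\Gamma$. For $\omega=(\ell,\sigma)$, set
\[
w_\omega=\nu_\ell/2,\qquad v_{a\omega}=\sigma B_\ell x_{a\ell}/\nu_\ell,\qquad\pi_{a\omega}=\pi(\sigma h_{a\ell}).
\]
By the symmetry of $h$, we have $p\le\E\pi_{a\omega}\le\bar\pi_\ell$ in case (I) and $\E\pi_{a\omega}=\bar\pi_\ell$ in case (II). Also $\sum_{\omega'}w_{\omega'}\pi_{b\omega'}v_{b\omega'}=\frac\kappa2y_b$. If $v_{a\omega}\ne0$, symmetry and \eqref{eq:round} give
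\[
\sigma\,\E\Big[\pi_{a\omega}\,\frac\kappa2[Gy]_a\Big]=\frac{\kappa^2}{4}\E\big[h_{a\ell}[Gy]_a\big]\ge\frac{\kappa^2\gamma(G)\,\nu_\ell^2}{4.004\,B_\ell^2}|v_{a\omega}|=\frac{\kappa^2\gamma(G)}{4.004\,\Gamma^2}\,\bar\pi_\ell\,|v_{a\omega}| .
\]
In particular $\E\pi_{a\omega}>0$. We have $4.004\,\Gamma^2/\kappa^2\le\Lambda$, by \eqref{eq:193} in case (I) and directly in case (II). Dividing by $\E\pi_{a\omega}$ proves \eqref{eq:roles}. If some $\pi_{a\omega}$ has mean zero, then $p=0$ and $v_{a\omega}=0$. We replace it by the constant $1/2$, which does not affect \eqref{eq:roles}.
\end{proof}

Any assignment of labels $(a_i,\omega_i)$ to the agents now defines a participation law. First draw the array $(\pi_{a\omega})$. Then let each agent $i$ attend with probability $\pi_{a_i\omega_i}$, independently given the array. Under this law,
\begin{equation}\label{eq:law}
\Pbar_{ii}=\E\pi_{a_i\omega_i},\qquad\P(P_{jj}=1\mid P_{ii}=1)=c(a_i\omega_i,a_j\omega_j)\quad(j\ne i).
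\end{equation}

\subsection{Proof of Theorem~\ref{thm:block}}

Since $B^2=O(\ln m)$, we can choose $C$ so that hypotheses (i) and (ii) imply $\gamma(G)>\Lambda$ in cases (I) and (II), respectively. Apply Lemma~\ref{lem:roles} to $G=\frac\alpha mW$. Let $a_i$ be the category of agent $i$. Assign roles so that, within each category, the fraction of agents with role $\omega$ tends to $w_\omega$ as $N\to\infty$.

Use the law \eqref{eq:law} and put $v_i=v_{a_i\omega_i}$. For an agent with label $(a,\omega)$, the quantity $[\Ghat v]_i$ tends to the sum in \eqref{eq:roles}. There are finitely many labels and $\gamma(G)/\Lambda>1$. So for all large $N$ we have $v\ne0$ and \eqref{eq:bistable} holds. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $r$ be the largest even integer with $8r^3\le m$. For large $m$ we have $\ln r\ge\frac14\ln m$. The first lemma is a form of the obstruction in \cite{AMMN,KS}. We prove the averaged version that we need.

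\begin{lemma}\label{lem:geom}
For large even $r$ there are $u_1,\dots,u_{r^3}\in\R^r$ with $\sum_t\|u_t\|_2^2\le2r^4$ such that every bounded random vector $\xi\in\R^r$ with $\E[\xi\xi^\top]=\Id$ satisfies
\[
\sum_t\|u_t^\top\xi\|_{L^\infty}^2\ge\tfrac14r^4\ln r .
\]
\end{lemma}

\begin{proof}
Draw $M=r^3$ independent standard Gaussian vectors $u_t$. The norm bound holds with probability at least $1/2$, by Markov's inequality.

The Vapnik--Chervonenkis inequality \cite{VC} states that, for a class of sets cutting out at most $\Delta$ subsets of any $2M$ points, all empirical frequencies are within $\delta$ of their probabilities, except with probability $4\Delta e^{-M\delta^2/8}$. For intersections of $r$ halfspaces in $\R^r$ we may take $\Delta=(2M+1)^{r(r+1)}$. With $\delta=1/4$, the failure probability tends to zero. We can therefore fix a sample that obeys the norm bound, and such that every intersection of $r$ halfspaces with Gaussian measure at most $1/4$ contains at most half of the $u_t$.

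Now let $\xi$ be given. Its mean squared distance from any subspace of dimension $j$ is $r-j$. So we can choose $\xi_1,\dots,\xi_{r/2}$ in its support, each at squared distance at least $r/2$ from the span of the earlier ones. Let
\[
H=\big\{u:\ |u^\top\xi_j|\le\sqrt{(r/2)\ln r}\ \text{ for all }j\le r/2\big\}.
\]
For standard Gaussian $u$, the conditional law of $u^\top\xi_j$ given the earlier products is Gaussian with variance at least $r/2$. The $j$th constraint therefore has conditional probability at most $\P(|g|\le\sqrt{\ln r})$, where $g$ is standard normal. This is at most $1-r^{-2/3}$ for large $r$. Hence $H$ has Gaussian measure at most $e^{-r^{1/3}/2}\le1/4$. At least $r^3/2$ of the $u_t$ lie outside $H$, and each of these has $\|u_t^\top\xi\|_{L^\infty}^2\ge(r/2)\ln r$.
\end{proof}

\emph{The network.} Let $\mathbf e_1,\dots,\mathbf e_r$ be the standard basis of $\R^r$. List the pairs
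\[
(u_t,0)\quad(t\le r^3),\qquad(\mathbf e_i,\mathbf e_j)\ \text{ and }\ (\mathbf e_i+\mathbf e_j,\ \mathbf e_i-\mathbf e_j)\quad(i<j).
\]
Replace each pair $(u,u')$ by the four pairs $(\pm u,\pm u')$, keeping repetitions. This gives at most $8r^3$ pairs. Add copies of $(0,0)$ to reach $m$ pairs, and relabel them $(u_a,u'_a)$. Let $U,U'\in\R^{m\times r}$ have rows $u_a^\top$ and $u_a'^\top$. Then $U$ has full column rank, and
\[
\mathbf 1^\top U=0,\qquad U'^\top U=0,\qquad u_a'^\top u_a=0,\qquad\|U\|_F^2\le8r^4+6r^2\le9r^4 .
\]
Let $U^\dagger=(U^\top U)^{-1}U^\top$ and
\[
W_0=\kappa_0\mathbf 1\mathbf 1^\top+(\Id-UU^\dagger)+U'U^\dagger-(U'U^\dagger)^\top ,
\]
where $\kappa_0>0$ is large enough that every entry of $W_0$ is at least $1$. By construction,
\begin{equation}\label{eq:W0}
W_0U=U',\qquad\tfrac12(W_0+W_0^\top)\succeq\Id-UU^\dagger\succeq0 .
\end{equation}

\begin{lemma}\label{lem:rigid}
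There is $\epsilon\in(0,1)$ with the following property. Let $Y$ be a bounded random vector in $\R^m$, not almost surely zero, with $\E[Y_a[W_0Y]_a]\le\epsilon\,\E[Y_a^2]$ for all $a$. Then $\E[YY^\top]$ has rank at least $3$, and
\begin{equation}\label{eq:rigid}
\sum_a\|Y_a\|_{L^\infty}^2\ge\frac{\ln r}{10}\,\E\|Y\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $Y^{(k)}$ for a sequence $\epsilon_k\to0$. Normalize them so that $\E\|Y^{(k)}\|_2^2=1$. Along a subsequence, their second moment matrices converge to some $X\succeq0$ with $\tr X=1$ and $(W_0X)_{aa}\le0$ for all $a$.

Summing over $a$ and using \eqref{eq:W0} gives $\tr((\Id-UU^\dagger)X)=0$. Hence $X=U\Sigma U^\top$ for some $\Sigma\succeq0$, and $(W_0X)_{aa}=u_a'^\top\Sigma u_a$. Both signs of $u'_a$ occur in the list, so all these numbers vanish. The pairs built from basis vectors give $\Sigma_{ij}=0$ and $\Sigma_{ii}=\Sigma_{jj}$ for $i<j$. Thus
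\[
X=UU^\top/\|U\|_F^2 .
\]
This matrix has rank $r$, so the rank claim holds for large $k$, and it must be \eqref{eq:rigid} that fails. The $Y^{(k)}$ are then uniformly bounded. A further subsequence converges in law to some $Y$ with $\E[YY^\top]=X$ and $\sum_a\|Y_a\|_{L^\infty}^2\le(\ln r)/10$. We can write $Y=U\xi/\|U\|_F$, with $\xi$ bounded and $\E[\xi\xi^\top]=\Id$. Each vector of Lemma~\ref{lem:geom} occurs four times in $U$, up to sign. That lemma therefore gives
\[
\sum_a\|Y_a\|_{L^\infty}^2\ge\frac{r^4\ln r}{9r^4}=\frac{\ln r}{9},
\]
a contradiction.
\end{proof}

Let $w_{\max}$ be the largest entry of $W_0$, and take $W=(W_0-\epsilon\Id)/w_{\max}\in[0,1]^{m\times m}$. For $\alpha<0$,
\[
G=\gamma\,(\Id-W_0/\epsilon),\qquad\gamma:=\frac{|\alpha|\epsilon}{m\,w_{\max}}>0 .
\]
Taking $D=\Id$ and using \eqref{eq:W0} shows $\gamma(G)\le\gamma$. Conversely, $W_0UU^\top=U'U^\top$ has zero diagonal. So $\tr(DGUU^\top)=\gamma\tr(DUU^\top)$ for every diagonal $D$, which shows $\gamma(G)\ge\gamma$. Thus $\gamma(G)=\gamma$.

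\emph{Part (i).} Suppose that a law with $\min_i\Pbar_{ii}\ge p$ is not regular. Extending an eigenvector by zeros, we find $s\in\mathbb C^N\setminus\{0\}$ and $\lambda$ with $\mathrm{Re}\,\lambda\ge1$ such that $[\Ghat s]_i=\lambda s_i$ whenever $s_i\ne0$. Define
\[
Y_a=\frac mN\sum_{i\in a}P_{ii}s_i,\qquad\mathcal E_a=\frac mN\sum_{i\in a}\Pbar_{ii}|s_i|^2 ,
\]
where the sums run over category $a$. For $i\in a$ with $s_i\ne0$,
\[
\E\big[P_{ii}[GY]_a\big]=\Pbar_{ii}\Big(\lambda+\frac\alpha NW_{aa}\Big)s_i .
\]
Multiply by $\frac mNs_i^*$, where $*$ denotes conjugation, and sum over $i\in a$. Since $N\ge2|\alpha|$, we get $\mathrm{Re}\,\E[Y_a^*[GY]_a]\ge\mathcal E_a/2$. Let $\tilde Y$ be $\mathrm{Re}\,Y$ or $\mathrm{Im}\,Y$ according to an independent fair coin. Then
\begin{equation}\label{eq:energy}
\E\big[\tilde Y_a[G\tilde Y]_a\big]\ge\mathcal E_a/4\ge0\qquad\text{for all }a .
\end{equation}
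Some $\mathcal E_a$ is positive, so $\tilde Y$ is nonzero and satisfies the hypothesis of Lemma~\ref{lem:rigid}. By Cauchy--Schwarz, $|\tilde Y_a|^2\le\frac mN\sum_{i\in a}|s_i|^2\le\mathcal E_a/p$. Summing \eqref{eq:energy} now gives
\[
\gamma\,\E\|\tilde Y\|_2^2\ge\E[\tilde Y^\top G\tilde Y]\ge\frac p4\sum_a\|\tilde Y_a\|_{L^\infty}^2\ge\frac{p\ln r}{40}\,\E\|\tilde Y\|_2^2 .
\]
Hence $\gamma\ge p\ln m/160$, which proves (i).

\emph{Part (ii).} Suppose that an independent law is not regular, and take $s$, $\lambda$ and $\mathcal E_a$ as above. Use instead the deterministic vector $Y_a=\frac mN\sum_{i\in a}\Pbar_{ii}s_i$. Since $\Ahat=\Abar\Pbar$,
\[
[GY]_a=\Big(\lambda+\frac\alpha NW_{aa}\Pbar_{ii}\Big)s_i\qquad\text{for }i\in a\text{ with }s_i\ne0 .
\]
Multiplying by $\frac mN\Pbar_{ii}s_i^*$ and summing gives \eqref{eq:energy} again. Now $\tilde Y$ takes at most two values, so $\E[\tilde Y\tilde Y^\top]$ has rank at most $2$. This contradicts Lemma~\ref{lem:rigid}. \qed

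\subsection{Proof of Corollaries~\ref{cor:order} and~\ref{cor:exact}}

Let $t>\max\{\gamma(G),0\}$, with admissible weights $d_a$. For $s\in\R^N$, let $y_a$ be the average of $s$ over category $a$. Then
\[
\sum_{i,j}d_{a_i}s_i\frac\alpha N\Abar_{ij}s_j=\frac Nm\,y^\top DGy-\frac\alpha N\sum_id_{a_i}W_{a_ia_i}s_i^2\le\Big(t+\frac{|\alpha|}N\Big)\sum_id_{a_i}s_i^2 .
\]
Therefore
\begin{equation}\label{eq:lift}
\gamma\Big(\frac\alpha N\Abar\Big)\le\max\{\gamma(G),0\}+\frac{|\alpha|}N .
\end{equation}

For Corollary~\ref{cor:order}, the upper bounds are Theorem~\ref{thm:block}. By \eqref{eq:lift} and Propositions~\ref{prop:suff} and~\ref{prop:meaning}, both thresholds are at least $1$. In Theorem~\ref{thm:sharp}, $\gamma(G)$ takes every positive value as $\alpha<0$ varies, and a regular law is not bistable. So, once $m$ exceeds an absolute constant, the thresholds are also at least $p\ln m/160$ and $\bar p\ln m/160$, respectively. Together these bounds give the stated orders.

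For Corollary~\ref{cor:exact}, (a) implies (b) by \eqref{eq:lift} and Proposition~\ref{prop:suff}. If (a) fails, then $\gamma(G)=\frac{|\alpha|}m\gamma(-W)\to\infty$ as $\alpha\to-\infty$. Theorem~\ref{thm:block}(ii) and Proposition~\ref{prop:meaning}(ii) then show that (b) fails. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Apply Lemma~\ref{lem:roles} in case (I), with $p=0$, $m=N$ and $G=\frac\alpha N\Abar$. Here $\Lambda=2.002\cdot1.93^2<7.5$, so $\gamma(G)/\Lambda>16/15$. Note that $8\le\gamma(G)\le\|G\|_2\le|\alpha|\le(\ln N)/100$. Each agent can take only one role, so we will sample the roles after removing the very small strategies.

Scale the numbers $v_{j\omega}$ so that $\frac1N\sum_{j,\omega}w_\omega|v_{j\omega}|=1$. Since $|G_{ij}|\le|\alpha|/N$, inequality \eqref{eq:roles} gives $|v_{j\omega}|\le|\alpha|$. Let
\[
\Psi(\eta)=\frac1N\sum_{j,\omega:\ |v_{j\omega}|<\eta}w_\omega|v_{j\omega}| .
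\]
Integrating term by term gives $\int_0^\infty\Psi(\eta)\eta^{-2}\,d\eta\le1$. Hence there is $\eta\in[\frac12N^{-1/3},\frac12]$ with $\Psi(\eta)\le3\eta/\ln N$. Replace by zero every $v_{j\omega}$ of modulus less than $\eta$, and call the result $\tilde v$. This changes each sum in \eqref{eq:roles} by at most $|\alpha|\Psi(\eta)\le0.03\eta$.

Draw roles $\omega_1,\dots,\omega_N$ independently from $w$. Give agent $i$ the label $(i,\omega_i)$, use the law \eqref{eq:law}, and put $v_i=\tilde v_{i\omega_i}$. Conditionally on $\omega_i$,
\[
[\Ghat v]_i=\sum_{j\ne i}G_{ij}\,c(i\omega_i,j\omega_j)\,\tilde v_{j\omega_j}
\]
is a sum of independent terms of modulus at most $\alpha^2/N$. Because $G_{ii}=0$, its conditional mean is the sum in \eqref{eq:roles} with $\tilde v$ in place of $v$. By Hoeffding's inequality, it deviates from this mean by more than $0.03\eta$ with probability at most
\[
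2\exp\big(-10^{-4}N^{1/3}/\alpha^4\big).
\]
The same deviation bound holds for $\frac1N\sum_j|v_j|$, whose mean is $1-\Psi(\eta)\ge1/2$. Since $8\le|\alpha|\le(\ln N)/100$, these $N+1$ probabilities sum to less than one.

Fix roles for which none of the deviations occurs. Then $v\ne0$. Whenever $v_i\ne0$ we have $|v_i|\ge\eta$, and so
\[
\sgn(v_i)[\Ghat v]_i\ge\tfrac{16}{15}|v_i|-0.06\,\eta>|v_i| .
\]
The law is therefore bistable. \qed

\end{document}
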